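# POLYNOMIAL STOPPING TIMES IN FIXED CONFIDENCE RANKING AND SELECTION WITH MONOTONE RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When input data arrive sequentially, Ranking and Selection (R&S) procedures commonly simulate at the current estimate of the input parameter. Given a Lipschitz bound $L$ on the mean responses, the stopping time bound of Wu and Zhou (2019) grows at least like $L^2\ln(1/\alpha)$ at error probability $\alpha$. We determine how far this can be improved when the responses are monotone, the data are normal with known covariance, and only the data and the simulation outputs are observed. For a fixed Lipschitz instance with independent normal outputs and gap at most one standard deviation, we find the optimal expected stopping time up to constant factors, jointly for all small $\alpha$ and large $L$. It is governed by the exponent $\gamma$ with which Brownian motion avoids an orthant. With no known Lipschitz bound, the optimum is of order $\alpha^{1-1/\gamma}$. This is $1/\alpha$ for one input parameter and $1/\alpha^2$ for two independent ones. For $d$ independent parameters, the exponent grows exponentially in $d$.

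## 1 INTRODUCTION

A simulation model is driven by input distributions that have been fitted to data. Its output therefore carries input uncertainty (IU) from the fit, in addition to stochastic uncertainty (SU) from sampling. If data keep arriving, the natural practice is to refit the model and run the next replications under the new fit. The analyst then does not choose the parameter values at which the simulator is run, because the data choose them.

Wu and Zhou (2019) formulate fixed confidence R&S under this protocol. Their SE-IU procedure combines a moving average estimator with sequential elimination. It requires a Lipschitz bound $L$ on the mean responses, and its bound on the expected number of stages is at least of order $\delta^{-2}L^2\ln(1/\alpha)$, where $\delta$ is the gap between the two best designs. They find the procedure conservative and call for more efficient ones. Wu et al. (2024) sharpen it through pairwise comparisons, which need Lipschitz bounds on differences. Gonzalez-Hodar and Song (2025) use a metamodel to obtain approximate guarantees, while Wang and Zhou (2025) and Song and Kim (2025) study budget allocation. We are not aware of a published lower bound on the stopping time under this protocol. For i.i.d. observations, the standard complexity is proportional to $\ln(1/\alpha)$ (see Kaufmann et al. (2016) and Degenne and Serré (2026)).

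A Lipschitz bound that can be certified in advance may be far larger than the true slope, and sometimes none is available. The direction of an effect is often much easier to know: longer services increase waiting times, and better components increase reliability. We therefore study monotone responses. For normal input data with known covariance, and procedures that observe only data and outputs, the results are as follows.

- *Lower bound.* On a fixed Lipschitz instance with independent unit-variance normal outputs and $\delta\le 1$, every valid procedure needs order $\delta^{-2}\Psi(\alpha,L)$ stages in expectation, once $L$ and $1/\alpha$ are large (Theorem 1). The function $\Psi$ is given in (3). When no Lipschitz bound is known, it is a power of $1/\alpha$, and noiseless simulation does not remove this power.
- *Matching procedure.* A new procedure attains the same order for sub-Gaussian outputs (Theorem 2). For a fixed true slope, it reduces the factor $L^2$ to $L^{2-2\gamma}$, up to logarithms of $1/\alpha$. With one input parameter, the dependence on $L$ becomes linear.
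- *Cost of the protocol.* If simulation slightly away from the estimate is allowed, then $O(\ln(1/\alpha))$ stages suffice without a known Lipschitz bound (Proposition 3). Simulating only at the estimate can thus be exponentially more expensive.

The mechanism is the following. With probability of order $n^{-\gamma}$, none of the first $n$ estimates exceeds the true parameter in all coordinates. On this event, monotonicity gives no upper bound on any design's true performance. A procedure with no Lipschitz bound cannot disregard the event until $n^{-\gamma}$ is about $\alpha$, and waiting that long costs about $\sum_{n\le\alpha^{-1/\gamma}}n^{-\gamma}$ stages in expectation.

Several ingredients come from earlier work. We use the cone exit asymptotics of DeBlassie (1987) and Bañuelos and Smits (1997). Our counting estimates are discrete, weighted versions of the occupation time estimates of Meyre and Werner (1995) and Bass and Burdzy (1996); see Denisov and Wachtel (2015) for random walks in cones. The truncated change of measure follows Lai and Robbins (1985), but is applied conditionally on a rare event of the input data. Bounding a monotone function by averages on either side of a point is standard in shape-restricted inference (e.g., Dümbgen (2003)).

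## 2 PROBLEM FORMULATION

### 2.1 Basic Notations

There are $K\ge2$ designs and an unknown input parameter $\theta^c\in\mathbb R^d$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $O:=[0,\infty)^d$. Stage $n$ consists of two steps.

- (i) Observe $D_n$ and compute $\hat\theta_n:=\frac1n\sum_{r\le n}D_r$. The $D_n$ are i.i.d. $\mathcal N(\theta^c,\Sigma)$, where $\Sigma$ is known and positive definite.
- (ii) Simulate every design under $\hat\theta_n$, and observe $Y_n=(Y_{1,n},\dots,Y_{K,n})\sim Q(\hat\theta_n)$.

Let $\mathcal D$ be the $\sigma$-field of the whole data sequence. Given $\mathcal D$, the vectors $Y_n$ are independent. Their coordinates may be dependent, so common random numbers are allowed.

An *instance* is a pair $(\theta^c,Q)$. Write $H_i(\theta)$ for the mean of the $i$th output under $Q(\theta)$. The best design $b:=\arg\max_iH_i(\theta^c)$ is assumed unique, and the gap is $\delta:=H_b(\theta^c)-\max_{i\ne b}H_i(\theta^c)$. We also use
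$$S_n:=\sum_{r\le n}(D_r-\theta^c),\qquad X_n:=\hat\theta_n-\theta^c=\frac{S_n}{n},\qquad W_n:=\frac{\max_{r\le n}\|S_r\|}{\sqrt n},\qquad v^2:=\max_j\Sigma_{jj}.$$
The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $d$ and $\Sigma$. Those without subscripts may change from line to line.

### 2.2 Fixed Confidence R&S with Monotone Responses

For $1\le L<\infty$, let $\mathcal M(L)$ be the set of instances that satisfy the following assumption.

**Assumption 1.** For every design $i$:

- (i) Under each $Q(\theta)$, the centered $i$th output is sub-Gaussian with parameter 1.
- (ii) If $\theta\le\theta'$, then $H_i(\theta)\le H_i(\theta')$.
- (iii) $|H_i(\theta)-H_i(\theta')|\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.

Let $\mathcal M(\infty):=\bigcup_{L<\infty}\mathcal M(L)$, so that $L=\infty$ means that the Lipschitz constant is finite but unknown.

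A *procedure* is a stopping time $\tau$ and a selection $\hat b$, based on the data, the outputs and possibly independent randomization. It does not observe gradients or the simulator's internal variates. It is *$(\alpha,L)$-valid* if
$$\mathbb P(\tau<\infty,\ \hat b\ne b)\le\alpha\quad\text{on every instance in }\mathcal M(L).\tag{1}$$
Thus $L$ is the bound known to the analyst. We write $L_0\in[1,\infty)$ for a Lipschitz constant of the instance actually faced.

Let $B$ be a Brownian motion with covariance $\Sigma$ and $B_0=0$, and put $q(y,t):=\mathbb P(y+B_u\notin O\text{ for all }u\le t)$. We use the following known result (DeBlassie (1987), Bañuelos and Smits (1997); see also Theorem B of Garbit and Raschel (2014)):
$$\lim_{t\to\infty}t^{\gamma}q(-\mathbf 1,t)\ \text{ exists in }(0,\infty).\tag{2}$$
Here $\gamma=1/2$ if $d=1$. If $d\ge2$, then $\gamma$ is the positive number for which $2\gamma(2\gamma+d-2)$ is the first Dirichlet eigenvalue of the spherical domain $\mathbb S^{d-1}\setminus\Sigma^{-1/2}O$. We always have $\gamma\le1/2$, since a path whose first coordinate stays negative avoids $O$.

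For $\alpha\in(0,1)$ and $L\in[1,\infty]$, define
$$M:=\min\{L^2,\alpha^{-1/\gamma}\},\qquad \Lambda:=1+\ln\frac1{\alpha M^\gamma},\qquad \Psi(\alpha,L):=M\Lambda\,\min\{1,\Lambda/M\}^{\gamma}.\tag{3}$$
Both $M$ and $\Lambda$ are at least 1. Up to constant factors, and for $\alpha\le1/e$,
$$\Psi(\alpha,L)\asymp\begin{cases}L^2\ln(1/\alpha), & L^2\le\ln(1/\alpha),\\[2pt] L^{2-2\gamma}\left(1+\ln\dfrac{1}{\alpha L^{2\gamma}}\right)^{1+\gamma}, & \ln(1/\alpha)\le L^2\le\alpha^{-1/\gamma},\\[6pt] \alpha^{1-1/\gamma}, & L^2\ge\alpha^{-1/\gamma}.\end{cases}$$

## 3 LOWER BOUND

### 3.1 One-Sided Runs of the Estimator

Both of our main results depend on how often the estimate overshoots $\theta^c$ in all coordinates. For $w>0$, let
$$V(w):=\#\{1\le r\le w^{-2}:X_r\ge w\mathbf 1\}.$$
The next two lemmas are proved in the Appendix.

**Lemma 1** There is $c_0>0$ such that, for all $w>0$ and all integers $k,n\ge1$,
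$$\mathbb E\big[e^{c_0W_n^2};\,V(w)<k\big]\le C\min\{1,kw^2\}^\gamma .$$

**Lemma 2** For $\varepsilon\in(0,1]$ and an integer $k\ge1$, let $\mathcal A(\varepsilon,k)$ be the event that $X_r\ge\varepsilon\mathbf 1$ for fewer than $k$ indices $r\ge1$. Then
$$\mathbb P(\mathcal A(\varepsilon,k))\ge c\min\{1,k\varepsilon^2\}^\gamma,\qquad \sup_n\mathbb E[W_n\mid\mathcal A(\varepsilon,k)]\le C.$$

In words, long one-sided runs are only polynomially rare, and the estimation error keeps its usual size during such a run.

### 3.2 A Bound for All Valid Procedures

We compare two instances whose simulators differ appreciably only on $\{\theta\ge\theta^c+\varepsilon\mathbf 1\}$. On the event $\mathcal A(\varepsilon,k)$, this region is seldom simulated. Below, KL denotes the Kullback–Leibler divergence.

**Proposition 1** There is $\lambda_*\ge1$, depending only on $d$ and $\Sigma$, with the following property. Let $\Delta\in(0,1]$, $\mu\ge1$ and $\varepsilon:=\Delta/\sqrt\mu$, and suppose that $\lambda:=\ln(1/(\alpha\mu^\gamma))\ge\lambda_*$. Let $(\theta^c,Q)$ and $(\theta',Q')$ have different best designs, with $\|\theta'-\theta^c\|\le3\varepsilon$ and
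$$\mathrm{KL}(Q(\theta)\,\|\,Q'(\theta))\le5\Delta^2\,\mathbb I\{\theta\ge\theta^c+\varepsilon\mathbf 1\}+5\varepsilon^2\quad\text{for all }\theta.\tag{4}$$
If a procedure errs with probability at most $\alpha$ on both instances, then on the first one
$$\mathbb E[\tau]\ge c\,\Delta^{-2}\mu\lambda\min\{1,\lambda/\mu\}^\gamma .$$

*Proof.* Let $\beta\in(0,1]$ be a constant to be fixed below, and take $\lambda_*\ge1/\beta$. Set
$$k:=\lceil\beta\lambda/\Delta^2\rceil,\qquad n:=\lfloor\beta\lambda/\varepsilon^2\rfloor,\qquad\mathcal A:=\mathcal A(\varepsilon,k).$$
Since $\beta\lambda\ge1$, we have $k\le2\beta\lambda/\Delta^2$ and $n\ge\beta\lambda/(2\varepsilon^2)$. By Lemma 2,
$$p:=\mathbb P(\mathcal A)\ge c\min\{1,\beta\lambda/\mu\}^\gamma\ge c\mu^{-\gamma}.\tag{5}$$

Let $R=R^D+R^Y$ be the log-likelihood ratio of the first instance to the second over $n$ stages, split into its data and output parts. With $z:=\theta'-\theta^c$,
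$$R^D=-z^\top\Sigma^{-1}S_n+\tfrac n2z^\top\Sigma^{-1}z .$$
Lemma 2 therefore gives $\mathbb E[|R^D|\mid\mathcal A]\le C(\varepsilon\sqrt n+n\varepsilon^2)\le C\beta\lambda$.

On $\mathcal A$, condition (4) gives $\mathbb E[R^Y\mid\mathcal D]\le5\Delta^2k+5\varepsilon^2n\le15\beta\lambda$. The negative part of $R^Y$ has conditional mean at most $\mathbb E[e^{-R^Y}\mid\mathcal D]\le1$. Hence $\mathbb E[R^+\mid\mathcal A]\le C_1\beta\lambda$, where $C_1\ge1$ does not depend on $\beta$. Fix $\beta:=1/(8C_1)$. By Markov's inequality,
$$\mathbb P(R>\lambda/2\mid\mathcal A)\le1/4.$$

Selecting $b$ is an error on the second instance, so a change of measure yields
$$\mathbb P(\tau\le n,\ \hat b=b,\ R\le\lambda/2)\le\alpha e^{\lambda/2}=\mu^{-\gamma}e^{-\lambda/2}.$$
Also $\mathbb P(\tau\le n,\ \hat b\ne b)\le\alpha\le\mu^{-\gamma}e^{-\lambda/2}$. Therefore
$$\mathbb P(\tau>n)\ge\tfrac34p-2\mu^{-\gamma}e^{-\lambda/2}.$$
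By (5), this is at least $p/2$ when $\lambda_*$ is large enough. The claim follows from $\mathbb E[\tau]\ge np/2$ and the first inequality in (5). ∎

**Theorem 1** There is a constant $C_2$ with the following property. Consider any instance in $\mathcal M(L_0)$ whose outputs are normal with identity covariance and whose gap is $\delta\le1$. If $\min\{L^2,\alpha^{-1/\gamma}\}\ge C_2L_0^2$, then every $(\alpha,L)$-valid procedure satisfies, on this instance,
$$\mathbb E[\tau]\ge c\,\delta^{-2}\,\Psi(\alpha,L).$$

*Proof.* Let $C_3:=\max\{16,e^{\lambda_*/\gamma}\}$ and $C_2:=4C_3$. Take $\Delta:=\delta$, $\mu:=M/C_3$ and $\varepsilon:=\delta/\sqrt\mu$. Then $2L_0\le\sqrt\mu\le L/4$, and
$$\lambda=\Lambda-1+\gamma\ln C_3\ge\max\{\Lambda,\lambda_*\}.$$

Let $i$ be a second-best design, and let $\psi(t):=\min\{1,\max\{0,t\}\}$. The second instance has parameter $\theta':=\theta^c+2\varepsilon\mathbf 1$ and the same normal noise. Its responses are unchanged, except that
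$$H_i'(\theta):=H_i(\theta)+3\delta\,\psi\Big(\varepsilon^{-1}\min_j(\theta_j-\theta^c_j)-1\Big).\tag{6}$$
This function is nondecreasing, with Lipschitz constant at most $L_0+3\sqrt\mu\le L$. For $j\ne i$,
$$H_j(\theta')\le H_b(\theta^c)+2\varepsilon L_0\le H_b(\theta^c)+\delta<H_b(\theta^c)+2\delta\le H'_i(\theta').$$
So the second instance belongs to $\mathcal M(L)$, and its best design is $i$. The divergence in (4) is at most $9\delta^2/2$, and it vanishes unless $\theta\ge\theta^c+\varepsilon\mathbf 1$. Proposition 1 now gives the result, because $\lambda\ge\Lambda$ and $\mu=M/C_3$. ∎

Theorem 1 has the following implications.

- (i) It holds instance by instance. It applies even when all responses are constant, so that IU has no effect on the outputs.
- (ii) It applies to any procedure that is valid on a larger class, such as all $L$-Lipschitz instances.
- (iii) Estimating the Lipschitz constant from the outputs cannot yield a procedure that is valid on $\mathcal M(\infty)$ and has $\mathbb E[\tau]=o(\alpha^{1-1/\gamma})$ on such an instance.

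Additional simulation effort at the estimates does not remove the power of $1/\alpha$.

**Proposition 2** Suppose that the outputs are exact, i.e., $Y_{i,n}=H_i(\hat\theta_n)$, and that (1) is required only on such instances in $\mathcal M(\infty)$. On each of them, $\mathbb E[\tau]\ge c\,\alpha^{1-1/\gamma}$ for all $\alpha$ below a threshold that depends on the instance.

*Proof.* Take $\varepsilon:=(C_4\alpha)^{1/(2\gamma)}$, with $C_4$ fixed below. Let $\alpha$ be so small that $\varepsilon\le\min\{1,\delta/(2L_0)\}$. Use the alternative (6) with exact outputs, and set $n:=\lfloor\varepsilon^{-2}\rfloor$ and $\mathcal A:=\mathcal A(\varepsilon,1)$. By Lemma 2, $\mathbb P(\mathcal A)\ge cC_4\alpha$, and $\mathbb P(R^D>C_5\mid\mathcal A)\le1/4$ for some $C_5$ that does not depend on $C_4$.

Until an estimate enters $\{\theta\ge\theta^c+\varepsilon\mathbf 1\}$, the outputs are the same function of the data in both instances. Changing only the law of the data therefore gives
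$$\mathbb P(\mathcal A,\ \tau\le n,\ \hat b=b,\ R^D\le C_5)\le e^{C_5}\alpha.$$
Hence $\mathbb P(\tau>n)\ge(\frac34cC_4-e^{C_5}-1)\alpha$, which is at least $\alpha$ for large $C_4$. So $\mathbb E[\tau]\ge n\alpha\ge c\,\alpha^{1-1/\gamma}$. ∎

## 4 PROCEDURE DESIGN

### 4.1 Bracketing Estimators

For a stage $n$ and a margin $w$, define
$$U^+(n,w):=\{r\le n:\hat\theta_r\ge\hat\theta_n+w\mathbf 1\},\qquad U^-(n,w):=\{r\le n:\hat\theta_r\le\hat\theta_n-w\mathbf 1\}.$$
If $\|X_n\|\le w$, then outputs from stages in $U^+$ are biased upward and those from $U^-$ are biased downward. Outdated outputs thus bracket the true performance, whatever the slope is. The next lemma bounds the chance that there are too few of them.

**Lemma 3** Let $c_*:=\min\{c_0/2,1\}$. If $nw^2\ge1$, then for all integers $k,n'\ge1$,
$$\mathbb E\Big[e^{c_*W_{n'}^2};\ \min\{|U^+(n,w)|,|U^-(n,w)|\}<k\Big]\le C\min\{1,kw^2\}^\gamma .$$

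*Proof.* By symmetry, it suffices to treat $U^+$. Suppose that $|U^+|<k$, and let $j\ge1$ satisfy $(j-1)w\le\|X_n\|<jw$. Every index counted by $V((j+1)w)$ then lies in $U^+$, so $V((j+1)w)<k$. Moreover, $W_n\ge\sqrt n\|X_n\|\ge j-1$. The expectation is therefore at most
$$\sum_{j\ge1}e^{-c_*(j-1)^2}\,\mathbb E\big[e^{c_*W_{n'}^2+c_*W_n^2};\,V((j+1)w)<k\big].$$
By the Cauchy–Schwarz inequality and Lemma 1, the $j$th expectation is at most $C(j+1)^{2\gamma}\min\{1,kw^2\}^\gamma$. ∎

A union bound at level $\alpha$ for each comparison would lose powers of $\ln(1/\alpha)$. We avoid this loss by using the fact that late comparisons are rarely reached. They can be made at a weaker conditional confidence level, and Lemma 3 controls the resulting joint probability.

### 4.2 The SB-IU Procedure

The Sequential Bracketing procedure under IU (SB-IU) runs a sequence of *trials* of increasing accuracy in parallel, on the same observations. Each trial has checkpoints indexed by $\ell=J,J-1,\dots,0$, which count down to a deadline. The constant $C_0\ge4$ below is fixed in the proof of Theorem 2.

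**Procedure: SB-IU**

- **Input.** $\alpha\in(0,1)$, $L\in[1,\infty]$, $K\ge2$, and an initial accuracy $s\in(0,1]$.
- **Step 1.** Compute $M$ and $\Lambda$ from (3). Set $\kappa:=2+3/\gamma$, $J:=\lceil\log_2M\rceil+1$ and $a_0:=\lceil C_0\ln(2K)\rceil$.
- **Step 2.** For each trial $a\ge a_0$, set $s_a:=2^{a_0-a}s$. Suppressing the index $a$, define for $0\le\ell\le J$
$$\lambda_\ell:=a(\Lambda+\ell),\quad k_\ell:=\lceil\lambda_\ell/s_a^2\rceil,\quad n_\ell:=2^{J-\ell}\lceil a^\kappa\Lambda/s_a^2\rceil,\quad w_\ell:=\sqrt{\lambda_\ell/n_\ell}.$$
- **Step 3.** Close trial $a$ at the first of the stages $n_J<\dots<n_1$ at which both sets $U^\pm(n_\ell,w_\ell)$ have at least $2k_\ell$ elements. Let $I^\pm$ consist of the latest $k_\ell$ elements of $U^\pm(n_\ell,w_\ell)$. If there is no such stage, close the trial at the deadline $n_0$, and let $I^+=I^-$ consist of the latest $k_0$ stages.
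- **Step 4.** When trial $a$ closes, compute for each design
$$\underline H_i:=\frac1{|I^-|}\sum_{r\in I^-}Y_{i,r}-2s_a,\qquad \overline H_i:=\frac1{|I^+|}\sum_{r\in I^+}Y_{i,r}+2s_a .$$
The trial is *conclusive* if some design $i$ has $\underline H_i>\max_{j\ne i}\overline H_j$.
- **Output.** Stop when a conclusive trial first closes, and select such a design. Break ties by the smallest index.

Only finitely many trials have a checkpoint by any given stage, so the procedure is well defined. It uses neither $L_0$ nor $\delta$.

**Theorem 2** For every choice of inputs, SB-IU is $(\alpha,L)$-valid. On any instance in $\mathcal M(L_0)$, with $\rho:=\delta/(8L_0)$,
$$\mathbb E[\tau]\le C\,\frac{\big[\ln(2K)+\ln^+(s/\rho)\big]^{\kappa}}{\min\{s,\rho\}^{2}}\;\Psi(\alpha,L).$$

*Proof.* We define every trial on the infinite sequence of observations, whether or not the procedure has stopped.

*Closing probabilities.* Fix a trial $a$, and let $E_\ell$ be the event that it closes at $n_\ell$. Since $2M\le2^J<4M$ and $\Lambda+\ell\le\Lambda(1+\ell)$,
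$$2k_\ell w_\ell^2\le\frac{4\lambda_\ell^2}{s_a^2n_\ell}\le2a^{2-\kappa}(1+\ell)^22^\ell\,\frac\Lambda M .$$
Put $\pi_\ell:=\big((\ell+2)^22^{\ell+1}\Lambda/M\big)^\gamma$. For $\ell<J$, the event $E_\ell$ requires that the condition in Step 3 failed at checkpoint $\ell+1$. Lemma 3 and the identity $(2-\kappa)\gamma=-3$ then give, for all $n\ge1$,
$$\mathbb E\big[e^{c_*W_n^2};E_\ell\big]\le C\min\{1,\pi_\ell\},\qquad\mathbb P(E_0)\le Ca^{-3}\pi_0.\tag{7}$$
The first bound also holds for $\ell=J$, because $\pi_J\ge1$ and $\mathbb E[e^{c_*W_n^2}]\le C$ (take $w>1$ in Lemma 1).

Let $Z_a$ be the largest absolute value among the $2K$ averages of $Y_{i,r}-H_i(\hat\theta_r)$ over $I^+$ and $I^-$. The closing stage and the sets $I^\pm$ depend only on the data. Hence, on $E_\ell$,
$$\mathbb P(Z_a\ge x\mid\mathcal D)\le4Ke^{-k_\ell x^2/2}.\tag{8}$$

*Validity.* Say that the trial *covers* if $\underline H_i\le H_i(\theta^c)\le\overline H_i$ for all $i$. A conclusive trial that covers selects $b$. Suppose that $E_\ell$ occurs, $Z_a<s_a$ and $W_{n_\ell}^2\le\lambda_\ell/2$.

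- If $\ell\ge1$, then $\|X_{n_\ell}\|\le w_\ell$. So $\hat\theta_r\ge\theta^c$ on $I^+$ and $\hat\theta_r\le\theta^c$ on $I^-$, and the trial covers by monotonicity.
- If $\ell=0$ and $M=L^2$, then every $r\in I^\pm$ exceeds $n_0/2$, because $n_0\ge2k_0$. Thus $\|X_r\|\le\sqrt{2\lambda_0/n_0}\le s_a/L$, and the trial covers by the Lipschitz bound.

In these two cases, (7) and (8) bound the probability of closing at $n_\ell$ without covering by $CK\pi_\ell e^{-c_*\lambda_\ell/2}$. From $M^{-\gamma}=\alpha e^{\Lambda-1}$ and $\gamma\le1/2$, we get $\pi_\ell\le\alpha e^{2(\Lambda+\ell)}$. If $c_*a_0\ge8$, the sum over $\ell$ is therefore at most $CK\alpha e^{-c_*a/4}$.

The remaining case is $\ell=0$ and $M<L^2$. Here $M=\alpha^{-1/\gamma}$ and $\Lambda=1$, so (7) gives $\mathbb P(E_0)\le Ca^{-3}\alpha$. Altogether, the probability that some trial fails to cover is at most
$$C\alpha\sum_{a\ge a_0}\big(Ke^{-c_*a/4}+a^{-3}\big).$$
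This is at most $\alpha$ if $C_0$ is large enough.

*Stopping time.* Let $T_a$ be the closing stage of trial $a$. We have
$$n_\ell\le8\cdot2^{-\ell}a^\kappa s_a^{-2}M\Lambda,\qquad \min\{1,\pi_\ell\}\le\big((\ell+2)^22^{\ell+1}\big)^\gamma\min\{1,\Lambda/M\}^\gamma.$$
Multiplying the first bound in (7) by $n_\ell$ and summing over $\ell$ gives a convergent series, since $\gamma<1$. Thus
$$\mathbb E\big[T_ae^{c_*W_n^2}\big]\le Ca^\kappa s_a^{-2}\Psi\quad\text{for all }n\ge1.\tag{9}$$

Let $a_1$ be the first $a\ge a_0$ with $s_a\le\rho$. Consider $a=a_1+j$ with $j\ge0$, so that $\rho/s_a\ge2^j$. Put $r_a:=\lceil s_a^{-2}\rceil$ and
$$F_a:=\{\|X_r\|>\rho\text{ for some }r>r_a\}.$$
Every index in $I^\pm$ exceeds $k_\ell\ge r_a$. If $F_a$ fails and $Z_a<\rho$, then $\underline H_i$ and $\overline H_i$ both differ from $H_i(\theta^c)$ by less than $L_0\rho+3\rho\le\delta/2$. The trial is then conclusive. It follows that
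$$\tau\le T_{a_1}+\sum_{a\ge a_1}T_{a+1}\big(\mathbb I\{F_a\}+\mathbb I\{Z_a\ge\rho\}\big).\tag{10}$$

If $\|X_r\|>\rho$ for some $r\in(2^{u-1}r_a,2^ur_a]$, then $W^2_{2^ur_a}>2^{u-2}4^j$. Applying (9) for each integer $u\ge1$ and summing gives
$$\mathbb E[T_{a+1};F_a]\le C(a+1)^\kappa s_{a+1}^{-2}\Psi\,e^{-c4^j}.$$
By (8) and $a\ge4\ln(2K)$, we have $\mathbb P(Z_a\ge\rho\mid\mathcal D)\le4Ke^{-a4^j/2}\le4e^{-4^j/4}$. Since $T_{a+1}$ is $\mathcal D$-measurable, $\mathbb E[T_{a+1};Z_a\ge\rho]$ obeys a bound of the same form.

Substituting into (10) and summing over $j$ yields $\mathbb E[\tau]\le Ca_1^\kappa s_{a_1}^{-2}\Psi$. Finally, $s_{a_1}\ge\min\{s,\rho\}/2$ and $a_1\le a_0+1+\log_2^+(s/\rho)$. ∎

Taking $s=\delta$ in Theorem 2 and combining it with Theorem 1 gives the optimal order.

**Corollary 1** Under the conditions of Theorem 1, the infimum of $\mathbb E[\tau]$ over all $(\alpha,L)$-valid procedures is of order $\delta^{-2}\Psi(\alpha,L)$. The implied constants depend only on $d$, $\Sigma$, $K$ and $L_0$.

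The choice of $s$ does not affect validity. With $s=1$, a single procedure attains the optimal order in $(\alpha,L)$ on all of these instances, and it loses a factor of at most order $\ln^\kappa(2/\delta)$ in the gap.

### 4.3 Implementation Guidance

SB-IU is built to establish a rate, and its constants are large. The practical lesson is to shift the simulation parameter whenever the simulator permits it. A routine construction shows how much this saves.

**Proposition 3** Suppose that the procedure may choose the parameter at which each stage is simulated. Then there is an $(\alpha,\infty)$-valid procedure with $\mathbb E[\tau]\le C\rho^{-2}\ln(2K/(\alpha\rho))$ on every instance in $\mathcal M(L_0)$ with $\delta\le1$, where $\rho=\delta/(8L_0)$.

*Proof.* Let $u_n:=v\sqrt{2\ln(8dn^2/\alpha)/n}$ and $t_n:=\sqrt{2\ln(8Kn^2/\alpha)/n}$. Simulate stage $n$ at $\hat\theta_n+(-1)^nu_n\mathbf 1$. At each stage $4n$, apply Step 4 with $t_n$ in place of $2s_a$, taking $I^-$ and $I^+$ to be the odd and the even stages in $(2n,4n]$. Stop at the first conclusive comparison.

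All comparisons cover unless $\|X_n\|>u_n$ for some $n$, or some noise average exceeds $t_n$ in the unfavorable direction. These events have total probability at most $\sum_n\alpha/(2n^2)<\alpha$.

For $n\ge C\rho^{-2}\ln(2K/(\alpha\rho))$, we have $t_n\le\rho$ and $u_r\le\rho/2$ for all $r>2n$. The comparison at stage $4n$ is then conclusive unless $\|X_r\|>\rho/2$ for some $r\in(2n,4n]$, or some noise average has absolute value at least $\rho$. This has probability at most $CKe^{-cn\rho^2}$. Summing over $n$ proves the bound. ∎

## 5 EXAMPLES

### 5.1 Values of the Exponent

When $L=\infty$, the optimal expected stopping time in Corollary 1 is of order $\delta^{-2}(1/\alpha)^{1/\gamma-1}$.

**Proposition 4**

- (i) If $d=1$, then $1/\gamma-1=1$.
- (ii) If $d=2$ and the two data coordinates have correlation $\varrho$, then $1/\gamma-1=2-\frac2\pi\arcsin\varrho$.
- (iii) If $d\ge2$ and $\Sigma$ is diagonal, then $2^{d-1}/d^2\le1/\gamma\le2^{d+1}$.

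*Proof.* Part (i) is immediate. In (ii), $\Sigma^{-1/2}O$ is a wedge of angle $\pi/2+\arcsin\varrho$. Its complement has angle $\omega=3\pi/2-\arcsin\varrho$ and first eigenvalue $(\pi/\omega)^2$. So $\gamma=\pi/(2\omega)$.

In (iii), $\Sigma^{-1/2}O=O$. Let $\phi>0$ be the first spherical eigenfunction, and let $|\cdot|$ denote the Euclidean norm. The function $f_0(x):=|x|^{2\gamma}\phi(x/|x|)$ is harmonic outside $O$, so $-\frac12(\nabla^2-x\cdot\nabla)f_0=\gamma f_0$. It is positive, vanishes on the boundary, and has finite Gaussian Sobolev norm. It is therefore the ground state of the Ornstein–Uhlenbeck operator outside $O$. Consequently,
$$\gamma=\inf_f\frac{\mathbb E|\nabla f(Z)|^2}{2\,\mathbb E f(Z)^2},\qquad Z\sim\mathcal N(0,I_d),$$
where $f$ ranges over nonzero Gaussian Sobolev functions that vanish on $O$.

For such $f$, the Cauchy–Schwarz inequality gives $(\mathbb Ef)^2\le(1-2^{-d})\mathbb Ef^2$. The Gaussian Poincaré inequality then gives $\mathbb E|\nabla f|^2\ge\mathrm{Var}f\ge2^{-d}\mathbb Ef^2$. Hence $\gamma\ge2^{-d-1}$.

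For the other direction, take $f(x)=1-\prod_jg(x_j)$ with $g(t)=\min\{1,e^{dt}\}$. The standard normal density is below $0.4$, so $\mathbb E g(Z_1)^2\le\frac12+\frac{0.2}{d}$ and $\mathbb Eg'(Z_1)^2\le0.2d$. It follows that
$$\mathbb E|\nabla f|^2\le0.2d^2\,2^{1-d}e^{0.4}\le0.6d^22^{-d},\qquad(\mathbb Ef^2)^{1/2}\ge1-0.6^{d/2}\ge0.4.$$
Hence $\gamma\le2d^22^{-d}$. ∎

### 5.2 A Simulator Driven by Input Variates

The alternative (6) was specified through its mean response. The same phenomenon occurs when the outputs are computed from variates drawn from the input distribution, as in Wu and Zhou (2019).

Let $K=2$. One replication draws $\xi_1,\dots,\xi_m$ i.i.d. from $\mathcal N(\theta,\Sigma)$, with average $\bar\xi$. Given $\bar\xi$, the two designs return independent Bernoulli outputs with success probabilities $f_i(\bar\xi)$. The run length $m$ is known. The functions $f_i:\mathbb R^d\to[1/4,3/4]$ are nondecreasing and otherwise unknown.

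**Proposition 5** Let $T^*$ be the infimum of $\mathbb E[\tau]$ at $f_1\equiv1/2$, $f_2\equiv1/4$, over procedures that err with probability at most $\alpha$ on all such instances. If $\min\{m/\ln m,\alpha^{-1/\gamma}\}\ge C$ and $m\ge2$, then
$$c\,\Psi\big(\alpha,\sqrt{m/\ln m}\big)\le T^*\le C\,\Psi\big(\alpha,\sqrt m\big).$$

*Proof.* By Pinsker's inequality, each $H_i$ has Lipschitz constant at most $C\sqrt m$. Multiplying $L$ by $C\ge1$ multiplies $\Psi$ by at most $C^2$. The upper bound thus follows from Theorem 2.

For the lower bound, compute $M$ and $\Lambda$ with $L=\sqrt{m/\ln m}$. We apply Proposition 1 with $\Delta=1$ and $\mu=M/\max\{C_3,4v^2\}$. As in Theorem 1, $\lambda\ge\max\{\Lambda,\lambda_*\}$. Take
$$\theta':=\theta^c+3\varepsilon\mathbf 1,\qquad f_1':=f_1,\qquad f_2'(x):=\tfrac14+\tfrac12\,\mathbb I\{x\ge\theta^c+2\varepsilon\mathbf 1\}.$$
Since $m\varepsilon^2\ge4v^2\ln m$ and $m$ is large,
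$$\mathbb P(\|\bar\xi-\theta\|\ge\varepsilon)\le2d/m^2\le\min\{\varepsilon,1/4\}.$$
So $H_2'(\theta')\ge5/8$, and design 2 is best in the second instance. Moreover, $0\le H'_2-H_2\le1/2$ everywhere, and $H_2'(\theta)-H_2(\theta)\le\varepsilon/2$ unless $\theta\ge\theta^c+\varepsilon\mathbf 1$. Bernoulli laws with means $p,p'\in[1/4,3/4]$ have divergence at most $\frac{16}3(p-p')^2$. This verifies (4). ∎

In particular, if $m/\ln m\ge\alpha^{-1/\gamma}$, then certifying that a fair coin beats a coin of success probability $1/4$ takes order $\alpha^{1-1/\gamma}$ stages on average.

## 6 CONCLUSION AND FUTURE DIRECTIONS

For monotone responses and normal input data, we have found the optimal joint dependence of the expected stopping time on the error probability, the known Lipschitz bound and the gap, under the conditions of Theorem 1. The order $L^2\ln(1/\alpha)$ cannot be improved while $L^2\le\ln(1/\alpha)$. Beyond that point, the exponent of $L$ falls to $2-2\gamma$, until the cost levels off at $\alpha^{1-1/\gamma}$.

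Three questions remain open. First, we have not determined the sharp dependence on $K$ or on the true slope $L_0$, and SB-IU need not improve on SE-IU when $L_0$ is close to $L$. Second, our proofs use normal input data, and an extension to other families would need corresponding versions of Lemmas 1 and 2. Third, the lower bound does not cover procedures that observe gradients or likelihood ratios inside the simulator.

## APPENDIX: PROOFS OF LEMMAS 1 AND 2

Realize $S_r$ as $B_r$. Put $N_m(y):=\#\{1\le r\le m:y+S_r\in O\}$ and $N_m:=N_m(0)$. We will use the Gaussian maximal inequality $\mathbb P(W_n>x)\le Ce^{-cx^2}$.

The function $q(y,t)$ is nonincreasing in $y$, and $y\ge-\|y\|\mathbf 1$. Brownian scaling and (2) therefore give
$$q(y,t)\le C(\|y\|^2/t)^\gamma\quad\text{for all }y\text{ and }t>0.\tag{11}$$
If $B$ avoids $O$ during $[k,m]$, then $N_m<k$. So, for integers $1\le k\le m$,
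$$\mathbb P(N_m<k)\ge\mathbb P(B_k\le-\sqrt k\,\mathbf 1)\,q(-\mathbf 1,m/k)\ge c(k/m)^\gamma.\tag{12}$$

**Proof of Lemma 1.**

*Step 1: for all $y$ and all integers $k,m\ge1$,*
$$\mathbb P(N_m(y)<k)\le C\big((k+\|y\|^2)/m\big)^\gamma.\tag{13}$$
Let $p_0:=\mathbb P(B_1\in O)>0$ and $g:=\lceil2k/p_0\rceil$. Define the stopping times
$$t_0:=\inf\{t\ge0:y+B_t\in O\},\qquad t_{j+1}:=\inf\{t\ge t_j+g:B_t-B_{t_j}\in O\}.$$
The tail of $t_0$ is bounded by (11). The increment $t_{j+1}-t_j$ is independent of the past at time $t_j$. For $t\ge2g$,
$$\mathbb P(t_{j+1}-t_j>t)\le\mathbb E[q(B_g,t-g)]\le C(k/t)^\gamma,$$
and the final bound is trivial for smaller $t$. Since $O$ is closed and $O+O=O$, each point $y+B_{t_j}$ lies in $O$.

Call cycle $j$ *successful* if at least $k$ of the $g$ integers $r\in(t_j,t_j+g]$ satisfy $B_r-B_{t_j}\in O$. Each such $r$ has $y+S_r\in O$. Given the past at $t_j$, the number of such integers is at most $g$ and has mean $p_0g\ge2k$. The conditional probability of success is thus at least $p_0/2$.

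Let $j^*$ be the first successful cycle. The event $\{j^*\ge j\}$ is determined by time $t_j$, and it has probability at most $(1-p_0/2)^j$. If $N_m(y)<k$, then $t_{j^*+1}>m$. In that case either $t_0>m/2$, or $t_{j+1}-t_j>m/(2(j+1)(j+2))$ for some $j\le j^*$. Therefore
$$\mathbb P(N_m(y)<k)\le C\Big(\frac{\|y\|^2}m\Big)^\gamma+C\sum_{j\ge0}\Big(1-\frac{p_0}2\Big)^j\Big(\frac{k(j+1)(j+2)}m\Big)^\gamma,$$
which proves (13).

*Step 2: for some $c_1>0$,*
$$\mathbb E\big[e^{c_1W_m^2};N_m<k\big]\le C\min\{1,k/m\}^\gamma.\tag{14}$$
Let $m_j:=\lfloor m2^{-j}\rfloor$. For $j\ge0$ with $m_j\ge1$, let $G_j$ be the maximum of $\|S_r-S_{m_{j+1}}\|$ over $m_{j+1}\le r\le m_j$. Then $\sqrt m\,W_m\le\sum_jG_j$.

Since $\sum_j2^{-j/4}<7$, the event $\{W_m>x\}$ forces $G_j>x\sqrt m\,2^{-j/4}/7$ for some $j$. For a given $j$, this has probability at most $C\exp(-cx^22^{j/2})$. It is also independent of $\{N_{m_{j+1}}<k\}$. The latter event contains $\{N_m<k\}$ and has probability at most $C(2^jk/m)^\gamma$, by (13) if $m_{j+1}\ge1$ and trivially otherwise. Summing over $j$ gives, for $x\ge1$,
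$$\mathbb P(W_m>x,\ N_m<k)\le C(k/m)^\gamma e^{-cx^2}.$$
Together with (13), this gives (14) for $k\le m$ by integration. For $k>m$, (14) follows from the maximal inequality.

*Step 3: for all integers $n,m,k\ge1$,*
$$\mathbb E\big[e^{c_1W_n^2/2};N_m<k\big]\le C(k/m)^\gamma.\tag{15}$$
There are three cases.

- If $m/2<n\le m$, use $\{N_m<k\}\subseteq\{N_n<k\}$ and (14).
- If $n>m$, then $W_n^2\le2W_m^2+2\tilde W^2$, where $\tilde W$ is distributed as $W_{n-m}$ and is independent of $S_1,\dots,S_m$. Again (14) applies.
- If $n\le m/2$, the Markov property and (13) give
$$\mathbb P(N_m<k\mid S_1,\dots,S_n)\le C\,\mathbb I\{N_n<k\}\Big(\frac{\max\{k,n\}}m\Big)^\gamma(1+W_n^2).$$
Now apply (14) at time $n$, and note that $\min\{1,k/n\}\max\{k,n\}=k$.

*Step 4: adding the margin $w$.* Set $c_0:=c_1/8$. If $kw^2\ge1$, the lemma follows from $\mathbb E[e^{c_1W_n^2}]\le C$. Otherwise $w<1$, and we put $m:=\lfloor w^{-2}\rfloor\ge w^{-2}/2$.

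Let $S'_r:=S_r-\min\{r,m\}w\mathbf 1$. Then $V(w)$ is the number of visits of $S'$ to $O$ at times $1,\dots,m$. Also $W_n\le W_n'+1$, where $W'_n$ is defined from $S'$. The law of $S'$ with respect to that of $S$ has density
$$\exp\big(-w\mathbf 1^\top\Sigma^{-1}S_m-\tfrac12mw^2\mathbf 1^\top\Sigma^{-1}\mathbf 1\big)\le e^{CW_m}.$$
Consequently,
$$\mathbb E\big[e^{c_0W_n^2};V(w)<k\big]\le\mathbb E\big[e^{c_0(W_n+1)^2}e^{CW_m};N_m<k\big].$$
By the Cauchy–Schwarz inequality and (15), the right-hand side is at most $C(k/m)^\gamma\le C(kw^2)^\gamma$. ∎

**Proof of Lemma 2.** The second claim follows from the first and Lemma 1, since $\mathcal A(\varepsilon,k)\subseteq\{V(\varepsilon)<k\}$. For the first claim we may assume $k\le\varepsilon^{-2}$. Indeed, replacing a larger $k$ by $\lfloor\varepsilon^{-2}\rfloor\ge\varepsilon^{-2}/2$ only shrinks the event.

By (12) and (14), there is a constant $C_6\ge\max\{1,v\}$ such that
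$$\mathbb P(N_m<k,\ W_m\le C_6)\ge c(k/m)^\gamma\quad\text{for all }m\ge k.$$
Take $m:=\lceil4C_6^2/\varepsilon^2\rceil$. The displayed event then has probability at least $c(k\varepsilon^2)^\gamma$. On it, fewer than $k$ indices $r\le m$ satisfy $X_r\ge\varepsilon\mathbf 1$, and the first coordinate of $S_m$ is at most $C_6\sqrt m\le m\varepsilon/2$.

Given the past at time $m$, the probability that this coordinate later reaches the line $r\mapsto r\varepsilon$ is at most $\exp(-m\varepsilon^2/\Sigma_{11})\le e^{-4}$, by the exponential martingale inequality. If it never does, then $X_r\ge\varepsilon\mathbf 1$ for no $r>m$, and $\mathcal A(\varepsilon,k)$ occurs. ∎
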